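# Distributed Sketched Kernel Learning with Affine Communications: The Optimal Sketch Dimension for Each Fixed Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Yin, Liu, and Meng (2022) distribute kernel ridge regression over $p$ processors, each with its own sketch of dimension $m$. For the optimal learning rate they require $m\gtrsim d=N^{\gamma/(2\zeta+\gamma)}$, whatever the number of communications. Here $N$ is the sample size, $\zeta\in[1/2,1]$ is the regularity and $\gamma\in(0,1]$ is the capacity. We determine how far communications can reduce the sketches that span the predictor. Consider well-specified models, data-independent sketches, and $p$ at most $N^{(2\zeta+\gamma-1)/(2\zeta+\gamma)}$ up to logarithms. With $M$ rounds of affine communication, the smallest sketch dimension giving the optimal rate in expectation is

$$\left\lceil d\,p^{-1+(1-\gamma/2)^M}\right\rceil,$$

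up to factors polynomial in $M+1$. The lower bound allows unlimited message length and arbitrary dependence on local data. A sparse sketching algorithm attains it, using one auxiliary message of dimension $\mathcal O(d)$ that is not part of the predictor. Thus, for $p\le d$, $\Theta(\log\log p)$ such rounds are necessary and sufficient to bring the total sketch dimension within logarithmic factors of $d$.

## 1 Introduction

Distributed learning and randomized sketching reduce the cost of kernel ridge regression (KRR) in different ways. The first splits the sample, and the second restricts the predictor to a small random subspace. Yin, Liu, and Meng (2022) combine them in DKRR-RS and add Newton-type communications in DKRR-RS-CM.

The combination has a cost. Each processor builds its subspace from its own inputs, and each subspace must be as large as the effective dimension $d$ of the whole problem. The predictor therefore has $pd$ sketched features, although about $d$ suffice on one machine. In their analysis, communications allow a larger $p$ but leave $m$ unchanged. This raises the question of how many rounds it takes for $p$ small sketches to do the work of one large sketch.

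We answer it for well-specified models, data-independent sketches, and protocols that are affine in the messages received. This class of protocols contains DKRR-RS and DKRR-RS-CM. Put $m_M=dp^{-1+(1-\gamma/2)^M}$. Our contributions are as follows.

1) We give an $M$-round algorithm that attains the optimal rate with sketch dimension $\mathcal O((M+1)^3\lceil m_M\rceil)$ and one auxiliary message of dimension $\mathcal O(d)$. For fixed $M$, it covers the largest range of $p$ in Yin, Liu, and Meng (2022), up to logarithms.

2) We prove a matching lower bound in expectation for every sketch distribution. It holds whenever the estimator is a sum of square-integrable terms, each lying in one processor's sketch space and depending on at most $M$ other processors.

3) We prove a lower bound in probability, with $m_{M+1}$ in place of $m_M$, that holds even if the data distribution is known. We also show that reading the labels through fewer than order $d$ fixed linear measurements per processor loses the optimal rate.

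Section 2 reviews earlier work. Sections 3 and 4 give the model and the algorithm, and Section 5 states the results. All proofs are in the Appendix.

## 2 Related Work

On one machine, sketches of about the effective dimension retain the optimal rate (Yang, Pilanci, and Wainwright 2017; Lin and Cevher 2020). Lian, Liu, and Fan (2021) and Yin, Liu, and Meng (2022) combine such sketches with divide-and-conquer KRR (Zhang, Duchi, and Wainwright 2015). Newton-type communications were used by Lin, Wang, and Zhou (2020), and recently by Meng, Guo, and Mao (2026), to admit more processors.

Bartan and Pilanci (2022) study bias correction and lower bounds for distributed sketching. Ruben et al. (2024) compare ensembles of independently trained random feature models with one large model. Zhu and Lafferty (2018) determine nonparametric rates under a budget of bits, and our Proposition 1 is the analogue of their intermediate regime for linear measurements. Arjevani and Shamir (2015) bound the number of rounds in distributed convex optimization under a structural assumption on the algorithm. We know of no earlier matching bounds relating the local sketch dimension to the number of rounds.

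Our algorithm uses residual correction, as in sequential Monte Carlo (Halton 1962) and $L_2$ boosting (Bühlmann and Yu 2003). Our lower bound treats each processor as one coordinate of a function of low coordinate degree (Kunisky 2024). Dual certificates for low-degree estimation appear in Sohn and Wein (2025), following Schramm and Wein (2022), and sums over self-avoiding paths appear in Hopkins and Steurer (2017). The regularization schedule and the certificate below are constructed for the present problem.

## 3 Preliminaries

The sample consists of $N=pn\ge3$ independent draws from $\rho$ on $\mathcal X\times\mathbb R$, split into subsets $D_1,\dots,D_p$ of size $n$. Let $f_\rho(x)=\mathbb E[y|x]$, and let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$. The kernel $K$ satisfies $K(x,x)\le1$ and has a separable Hilbert space $\mathcal H$. Its covariance operator is $\mathcal T=\mathbb E[K_x\otimes K_x]$ and its integral operator is $\mathcal L$.

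On processor $j$, define $S_jf=n^{-1/2}(f(x_i))_{i\in D_j}$, $\hat{\mathbf y}_j=n^{-1/2}(y_i)_{i\in D_j}$, $\mathcal T_j=S_j^*S_j$ and $\mathbf K_j=S_jS_j^*$. Throughout,

$$\lambda=N^{-\frac1{2\zeta+\gamma}},\qquad d=\lambda^{-\gamma},\qquad q=1-\frac\gamma2,\qquad m_M=d\,p^{-1+q^M}.$$

The optimal rate is $\lambda^{2\zeta}=d/N$ (Caponnetto and De Vito 2007). Positive constants $c,C$ depend only on $\zeta$ and $\gamma$.

### 3.1 Local Sketches

The sketches $\mathbf R_1,\dots,\mathbf R_p\in\mathbb R^{m\times n}$, with $1\le m\le n$, are independent of the sample. Their joint law is otherwise arbitrary. Let $\mathcal R$ collect them and all other random choices that are independent of the sample. The local hypothesis spaces are

$$V_j=\{S_j^*\mathbf R_j^Tv:v\in\mathbb R^m\}.$$

A predictor has *sketch dimension* $m$ if it lies in $V_1+\dots+V_p$. Rows drawn in different rounds all count toward $m$ if the predictor uses them.

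### 3.2 Affine Communications

In each round of an *affine protocol*, every processor sends an element of some vector space, and the global processor broadcasts the average. The message of processor $j$ is an affine function of the earlier broadcasts, with coefficients that may depend arbitrarily on $(D_j,\mathcal R)$. After $M$ broadcasts, processor $j$ applies one more such map, with values in $V_j$. The average of these last values is the predictor.

Our lower bounds cover a class that contains all such predictors.

**Definition 1.** An estimator has *order $M$* and sketch dimension $m$ if

$$\hat f=\sum_{j=1}^p\ \sum_{U\ni j,\ |U|\le M+1}f_{j,U},\tag{1}$$

where $U\subseteq\{1,\dots,p\}$ and $f_{j,U}\in V_j$ is a measurable function of $\mathcal R$ and $(D_i)_{i\in U}$.

By induction, the $t$-th broadcast is a sum of terms that each involve at most $t$ subsets. Hence an $M$-round affine protocol has order $M$.

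DKRR-RS has order $0$. In DKRR-RS-CM, we read the projection used by processor $j$ as the projection onto $V_j$. Its local gradient and its local Newton direction are then each a fixed multiple of their argument plus an affine map into $V_j$. So $l$ iterations have order $2l$.

## 4 The Proposed Algorithm

### 4.1 Unbiased Local Sketching

Up to nonzero row factors, the sketch of Yin, Liu, and Meng (2022) has independent Bernoulli entries of density $m/n$. We use independent Bernoulli entries of any density $\pi$ with

$$\lambda^{\gamma-1}/n\le\pi\le1/2.\tag{2}$$

For $\gamma=1$, one nonzero entry per row on average is enough.

Two rows $r,r'$ give a *probe* $\omega=(r-r')/\sqrt{2\pi(1-\pi)}$. From $k$ fresh probes we form $\Pi=k^{-1}\sum_{i=1}^k\omega_i\omega_i^T$. Then $\mathbb E\Pi=I$, and the range of $\Pi$ lies in the span of the rows used.

For $\nu\ge\lambda$, define

$$A_{j,\nu}=(\mathbf K_j+\nu I)^{-1}S_j,\qquad B_{j,\nu}=I-S_j^*A_{j,\nu}=\nu(\mathcal T_j+\nu I)^{-1}.$$

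A processor can correct its own sketching error without communication. Given $\nu\ge\lambda$, put $\nu_i=2^i\nu$, and let $L\ge0$ be the first index with $\nu_L\ge1$. Let $\Pi_i$ use $\lceil2400\nu_i^{-\gamma}\rceil$ fresh probes. Define a random linear map $\Gamma_{j,\nu}$ by

$$\alpha^0=\alpha,\qquad \alpha^{i+1}=A_{j,\nu_i}S_j^*(I-\Pi_i)\alpha^i,\qquad \Gamma_{j,\nu}\alpha=\sum_{i=0}^L\Pi_i\alpha^i.\tag{3}$$

It uses at most $C\lceil\nu^{-\gamma}\rceil$ rows.

### 4.2 Sketching with Communications

The regularization increases from round to round according to

$$\lambda_t^{-\gamma}=m_M\,p^{1-q^{M-t}},\qquad 0\le t\le M.$$

Thus $\lambda_0=\lambda$, $\lambda_M^{-\gamma}=m_M$, and

$$\lambda_t^2/\lambda_{t-1}^2=p^{q^{M-t}}=p\,m_M\lambda_t^\gamma.\tag{4}$$

**Algorithm 1.** Every use of $\Pi$ or $\Gamma$ takes fresh rows.

1. **Local processor:** compute $\alpha_{j,0}=\mathbf K_j(\mathbf K_j+\lambda I)^{-2}\hat{\mathbf y}_j$ and send $g_j=S_j^*\Gamma_{j,\lambda}\alpha_{j,0}$.
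2. **Global processor:** set $e_0=g=p^{-1}\sum_jg_j$. If $M=0$, output $g$.
3. **For** $t=1,\dots,M$:
   - **Global processor:** broadcast $e_{t-1}$.
   - **Local processor:** compute $\alpha_{j,t}=A_{j,\lambda_{t-1}}e_{t-1}$ and send $u_{j,t}=S_j^*H_{j,t}\alpha_{j,t}$. For $t<M$, $H_{j,t}$ is a copy of $\Pi$ with $\lceil M^2m_M\rceil$ probes. For $t=M$, it is $\Gamma_{j,\lambda_M}$.
   - **Global processor:** set $e_t=e_{t-1}-p^{-1}\sum_ju_{j,t}$.
4. **Output:** $\hat f=p^{-1}\sum_j\sum_{t=1}^Mu_{j,t}=g-e_M$.

**Complexity Analysis.** This is an $M$-round affine protocol. Its output uses at most $C(M+1)^3\lceil m_M\rceil$ rows per processor. For $M\ge1$, the $\mathcal O(d)$ rows of step 1 are auxiliary and do not appear in the output. As in DKRR-RS-CM, the processors exchange elements of $\mathcal H$. The saving is in the size of the predictor, and we make no claim about training time.

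## 5 Theoretical Analysis

### 5.1 Basic Assumptions

We use the assumptions of Yin, Liu, and Meng (2022), with normalized constants, in the well-specified case.

**Assumption 1 (Moments).** $\mathbb E[|y|^k\mid x]\le k!\,2^{k-1}$ for all integers $k\ge2$.

**Assumption 2 (Regularity).** $f_\rho=\mathcal L^\zeta g_0$ with $\|g_0\|_\rho\le1$ and $\zeta\in[1/2,1]$.

**Assumption 3 (Capacity).** $\operatorname{tr}(\mathcal T(\mathcal T+\nu I)^{-1})\le\nu^{-\gamma}$ for all $\nu>0$, where $\gamma\in(0,1]$.

Let $\mathcal P$ be the class of pairs $(K,\rho)$ satisfying these assumptions.

### 5.2 Optimal Learning Rate with Small Sketches

**Theorem 1.** *Let $M\ge0$, let $\pi$ satisfy (2), and suppose*

$$p\le\frac{c\,N^{\frac{2\zeta+\gamma-1}{2\zeta+\gamma}}}{(M+1)^3\log^2N}.\tag{5}$$

*Then Algorithm 1 has order $M$ and sketch dimension at most $C(M+1)^3\lceil m_M\rceil$. For every $(K,\rho)\in\mathcal P$, its terms in (1) are square-integrable and*

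$$\mathbb E\|\hat f-f_\rho\|_\rho^2\le CN^{-\frac{2\zeta}{2\zeta+\gamma}}.$$

### 5.3 Matching Lower Bound in Expectation

**Theorem 2.** *Let $M\ge0$, $n\ge d$ and $C(M+1)m\le m_M$. Let $\hat f$ have order $M$ and sketch dimension $m$, with $\mathbb E\|f_{j,U}\|_\rho^2<\infty$ for all terms of (1). Even if $\hat f$ may use $K$ and $\rho_X$,*

$$\sup_{\mathcal P}\mathbb E\|\hat f-f_\rho\|_\rho^2\ge\frac{c}{(M+1)^{4\zeta/\gamma}}\Big(\frac{m_M}m\Big)^{\beta}N^{-\frac{2\zeta}{2\zeta+\gamma}},\qquad \beta=\frac{4\zeta}{\gamma\,(2+(2\zeta+\gamma)q^M)}.$$

**Remark 1.** We have $\beta\ge1/2$ and $4\zeta/(\gamma\beta)\le5$. So a worst-case risk of at most $A\lambda^{2\zeta}$ forces $m\ge c_A(M+1)^{-5}m_M$, where $c_A$ also depends on $A$. Condition (5) implies $n\ge d$. Under (5), the smallest sufficient sketch dimension therefore lies between constant multiples of

$$(M+1)^{-5}\lceil m_M\rceil\qquad\text{and}\qquad(M+1)^3\lceil m_M\rceil.$$

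For fixed $M$, the gap is a constant.

**Remark 2.** Let $p\to\infty$ with $p\le\min\{d,N\lambda/\log^3N\}$. The least number of affine rounds giving the optimal rate with $pm\le d\log^4p$ is

$$(1+o(1))\frac{\log\log p}{\log(1/q)}.$$

Indeed, $M=\lceil\log\log p/\log(1/q)\rceil$ gives $p^{q^M}\le e$, and Theorem 1 yields $pm=\mathcal O(M^3d)$. Conversely, for $M\le\log p$, Remark 1 forces $q^M\log p=\mathcal O(\log\log p)$.

### 5.4 Lower Bound in Probability

At the price of one round, the obstruction remains when there is nothing to estimate.

**Theorem 3.** *For all $M\ge0$, $p\ge1$ and $m\le n$, there is one pair $(K,\rho)\in\mathcal P$ with the following property. Every estimator of order $M$ and sketch dimension $m$, even one that knows $\rho$, satisfies*

$$\|\hat f-f_\rho\|_\rho^2\ge\frac{c}{(M+1)^{4\zeta/\gamma}}\Big(\frac{m_{M+1}}m\Big)^{2\zeta/\gamma}N^{-\frac{2\zeta}{2\zeta+\gamma}}$$

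*with probability at least $9^{-(M+2)}$. No integrability is required.*

### 5.5 The Size of the First Message

**Proposition 1.** *Let $1\le b\le d\le n$. Suppose an estimator uses the labels only through $F_j\hat{\mathbf y}_j$, $j\le p$, where each $F_j\in\mathbb R^{b\times n}$ is a function of $\mathcal R$ and the inputs. Whatever its order,*

$$\sup_{\mathcal P}\mathbb E\|\hat f-f_\rho\|_\rho^2\ge c\,(d/b)^{\frac\zeta{\zeta+\gamma}}N^{-\frac{2\zeta}{2\zeta+\gamma}}.$$

**Remark 3.** DKRR-RS-CM reads the labels only through $\mathbf R_j\mathbf K_j\hat{\mathbf y}_j$. When $n\ge d$, it therefore needs $m\gtrsim d$ for any number of iterations. Algorithm 1 escapes this by using one sketch to read the labels and another to represent the predictor. Its first sketch has the smallest size that Proposition 1 permits.

### 5.6 Comparison with Related Work

**Sketch Dimension.** Table 1 takes $\zeta=1/2$ and $\gamma=1$, and omits logarithms and factors depending on $M$. The first two rows are the conditions stated by Yin, Liu, and Meng (2022). Our proofs do not use them.

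*Table 1: Requirements for the optimal rate $N^{-1/2}$.*

| Method | Order | $p$ | $m$ |
|---|---|---|---|
| DKRR-RS | $0$ | $N^{1/2}$ | $N^{1/2}$ |
| DKRR-RS-CM, $l$ iterations | $2l$ | $N^{(l+1)/(2l+4)}$ | $N^{1/2}$ |
| Algorithm 1 | $1$ | $N^{1/2}$ | $N^{1/4}$ |
| Algorithm 1 | $2$ | $N^{1/2}$ | $N^{1/8}$ |
| Algorithm 1 | $M$ | $N^{1/2}$ | $N^{2^{-(M+1)}}$ |
| Lower bound (Theorem 2) | $M$ | $N^{1/2}$ | $N^{2^{-(M+1)}}$ |

**Proof Techniques.** Fitting a weak eigendirection with random features creates errors in stronger directions. Each round repairs these errors and creates new ones, which now matter only in still stronger directions. The process ends when one sketch can handle the remaining directions. The lower bound uses a kernel with one block of eigenvalues for each stage. It builds a random function that correlates with the target and is orthogonal, in expectation, to every estimator of order $M$.

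## 6 Conclusions

For well-specified models and data-independent local sketches, $M$ affine rounds reduce the required sketch dimension by the factor $p^{1-(1-\gamma/2)^M}$, until it reaches a constant. In the range (5), this is optimal up to factors polynomial in $M+1$. Theorems 2 and 3 are worst-case statements whose hard kernels depend on the parameters. They do not cover nonlinear aggregation, such as a global line search or inversion of the pooled Gram matrix, or sketches chosen from the data.

## Appendix A: Proof of Theorem 1

Put $\eta=1/(M+1)$. Let $\mathcal E$ be the event that, for all $j$ and all $\nu\ge\lambda$,

$$\frac{\mathcal T+\nu I}{1+\eta}\preceq\mathcal T_j+\nu I\preceq(1+\eta)(\mathcal T+\nu I),\qquad \operatorname{tr}\big(\mathcal T_j(\mathcal T+\nu I)^{-1}\big)\le12\nu^{-\gamma}.\tag{6}$$

This event depends only on the inputs.

**Lemma 1.** *Under (5), $\mathbb P(\mathcal E^c)\le CN^2e^{-c'n\lambda\eta^2}$ for an absolute constant $c'>0$.*

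*Proof.* We use the operator Bernstein inequality (Minsker 2017; Tropp 2015, Chapter 7). Let $Y_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators with $\|Y_i\|\le1$ and $\sum\mathbb EY_i^2\preceq V$. For $s\ge\|V\|^{1/2}+1/3$,

$$\mathbb P\Big(\Big\|\sum Y_i\Big\|>s\Big)\le14\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{s^2/2}{\|V\|+s/3}\Big).$$

Take $z_i=(\mathcal T+\lambda I)^{-1/2}K_{x_i}$ and $Y_i=\lambda(z_i\otimes z_i-\mathbb Ez_i\otimes z_i)$. For any unit vector $v$ we may use $V=n\lambda(\mathcal T(\mathcal T+\lambda I)^{-1}+v\otimes v)$. Then $n\lambda\le\|V\|\le2n\lambda$ and $\operatorname{tr}V/\|V\|\le d+1$. The choice $s=n\lambda\eta/2$ gives the first part of (6) at $\nu=\lambda$, and hence for all larger $\nu$.

For $\nu=2^i\lambda\le1$, the variable $\nu\langle K_x,(\mathcal T+\nu I)^{-1}K_x\rangle$ lies in $[0,1]$ and has mean at most $\nu^{1-\gamma}$. By Chernoff's bound, the trace in (6) exceeds $6\nu^{-\gamma}$ with probability at most $2^{-6n\nu^{1-\gamma}}\le2^{-n\lambda}$. Monotonicity handles the other $\nu\in[\lambda,1]$. For $\nu\ge1$ the trace is at most $1/\nu$. A union bound finishes the proof. ∎

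Until the last step, we condition on inputs in $\mathcal E$. Define three norms on $\mathcal H$:

$$\|h\|_+=\|(\mathcal T+\lambda I)^{1/2}h\|_{\mathcal H},\qquad [h]_\nu=\nu\|(\mathcal T+\nu I)^{-1/2}h\|_{\mathcal H},$$

$$|h|_\nu=\inf_{h=h_1+h_2}\big(\|h_1\|_++[h_2]_\nu\big).$$

Note that $\|h\|_\rho\le\|h\|_+$. Assumption 2 gives $f_\rho=\mathcal T^{\zeta-1/2}w$ with $\|w\|_{\mathcal H}\le1$, so $[f_\rho]_\lambda\le\lambda^\zeta$.

**Lemma 2.** *For $\nu\ge\lambda$, $h\in\mathcal H$ and fixed $\alpha\in\mathbb R^n$:*

*(a) $\|B_{j,\nu}h\|_+\le(1+\eta)|h|_\nu$ and $\nu\|A_{j,\nu}h\|\le2|h|_\nu$.*

*(b) If $\Pi$ uses $k$ probes, then $\mathbb E\,[S_j^*(I-\Pi)\alpha]_\nu^2\le37\nu^{2-\gamma}\|\alpha\|^2/k$.*

*(c) $S_j^*(I-\Gamma_{j,\nu})\alpha$ has mean zero, and $\mathbb E\|S_j^*(I-\Gamma_{j,\nu})\alpha\|_+^2\le\nu^2\|\alpha\|^2$.*

*Proof.* (a) Let $z=\|(\mathcal T_j+\lambda I)^{1/2}B_{j,\nu}h\|_{\mathcal H}$. Spectral calculus and (6) bound $z$ by both $\sqrt{1+\eta}\,\|h\|_+$ and $\sqrt{1+\eta}\,[h]_\nu$. By the triangle inequality, $z\le\sqrt{1+\eta}\,|h|_\nu$. Now $\|B_{j,\nu}h\|_+\le\sqrt{1+\eta}\,z$ and $\nu\|A_{j,\nu}h\|=\|S_jB_{j,\nu}h\|\le z$.

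(b) The entries of a probe are independent and symmetric, with variance $1$ and fourth moment $\mu_4\le1/\pi$. Put $G=S_j(\mathcal T+\nu I)^{-1}S_j^*$. Then

$$\mathbb E\big[(\omega^TG\omega)(\omega^T\alpha)^2\big]=\|\alpha\|^2\operatorname{tr}G+2\alpha^TG\alpha+(\mu_4-3)\sum_iG_{ii}\alpha_i^2.$$

By (6), $\operatorname{tr}G\le12\nu^{-\gamma}$. By (2), $\mu_4G_{ii}\le1/(\pi n\nu)\le\nu^{-\gamma}$. So the expression is at most $37\nu^{-\gamma}\|\alpha\|^2$. Averaging $k$ independent probes divides the variance by $k$.

(c) In (3), put $h_i=S_j^*(I-\Pi_i)\alpha^i$, which has mean zero. Since $S_j^*\alpha^{i+1}=h_i-B_{j,\nu_i}h_i$, telescoping gives

$$S_j^*(I-\Gamma_{j,\nu})\alpha=\sum_{i<L}B_{j,\nu_i}h_i+h_L.\tag{7}$$

By (b), $\mathbb E[h_i]_{\nu_i}^2\le\nu_i^2\,\mathbb E\|\alpha^i\|^2/64$. By (a), $\mathbb E\|\alpha^{i+1}\|^2\le\mathbb E\|\alpha^i\|^2/16$. Hence $(\mathbb E[h_i]_{\nu_i}^2)^{1/2}\le2^{-i}\nu\|\alpha\|/8$.

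The $i$-th term of (7) has $\|\cdot\|_+$ norm at most $2[h_i]_{\nu_i}$. For $i<L$ this is (a), and for $i=L$ it follows from $\nu_L\ge1\ge\|\mathcal T\|$. Minkowski's inequality finishes the proof. ∎

**The first message.** Write $B=B_{j,\lambda}$ and $\bar\alpha_j=\mathbb E\alpha_{j,0}$. By Lemma 2(c), $\mathbb Eg_j=S_j^*\bar\alpha_j=(I-B)^2f_\rho$. Lemma 2(a) gives

$$\|\mathbb Eg_j-f_\rho\|_+\le2\|Bf_\rho\|_++\|B^2f_\rho\|_+\le8\lambda^\zeta,\qquad \lambda\|\bar\alpha_j\|\le\lambda\|A_{j,\lambda}f_\rho\|\le2\lambda^\zeta.$$

The covariance of $\hat{\mathbf y}_j$ is at most $4I/n$, and (6) gives $\operatorname{tr}(\mathbf K_j(\mathbf K_j+\lambda I)^{-1})\le24d$. Therefore

$$\lambda^2\,\mathbb E\|\alpha_{j,0}-\bar\alpha_j\|^2\le\frac4n\operatorname{tr}\big(\lambda^2\mathbf K_j^2(\mathbf K_j+\lambda I)^{-4}\big)\le\frac{96d}n,$$

$$\mathbb E\|S_j^*(\alpha_{j,0}-\bar\alpha_j)\|_+^2\le\frac8n\operatorname{tr}\big(\mathbf K_j^3(\mathbf K_j+\lambda I)^{-3}\big)\le\frac{192d}n.$$

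With Lemma 2(c), these give $\mathbb E\|g_j-\mathbb Eg_j\|_+^2\le C(\lambda^{2\zeta}+d/n)$. The $g_j$ are independent and $d/N=\lambda^{2\zeta}$, so

$$\mathbb E\|g-f_\rho\|_+^2\le C\lambda^{2\zeta},\qquad \mathbb E|e_0|_{\lambda_0}^2\le\mathbb E\big(\|g-f_\rho\|_++[f_\rho]_\lambda\big)^2\le C\lambda^{2\zeta}.\tag{8}$$

**The later rounds.** We have

$$e_t=\frac1p\sum_jB_{j,\lambda_{t-1}}e_{t-1}+\xi_t,\qquad \xi_t=\frac1p\sum_jS_j^*(I-H_{j,t})\alpha_{j,t}.$$

Let $\Delta_t=(\mathbb E|e_t|_{\lambda_t}^2)^{1/2}$. The first term has $\|\cdot\|_+$ norm at most $(1+\eta)|e_{t-1}|_{\lambda_{t-1}}$. Given the past, the summands of $\xi_t$ are independent and centered. For $t<M$, Lemma 2(a), Lemma 2(b) and (4) give

$$\mathbb E[\xi_t]_{\lambda_t}^2\le\frac{37\lambda_t^{2-\gamma}}{pM^2m_M}\cdot\frac{4\Delta_{t-1}^2}{\lambda_{t-1}^2}=\frac{148}{M^2}\Delta_{t-1}^2.$$

Thus $\Delta_t\le(1+14/M)\Delta_{t-1}$, and so $\Delta_{M-1}\le e^{14}\Delta_0$.

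In the last round $\lambda_M^2=p\lambda_{M-1}^2$, and Lemma 2(c) gives $\mathbb E\|\xi_M\|_+^2\le4\Delta_{M-1}^2$. Hence $\mathbb E\|e_M\|_+^2\le16\Delta_{M-1}^2$. Since $\hat f=g-e_M$, (8) proves the required bound on $\mathcal E$. For $M=0$, (8) alone suffices.

**The complement of $\mathcal E$.** For all inputs, $\|S_j\|\le1$, $\|A_{j,\nu}\|\le N$ and $\|\Pi\|\le n/\pi\le N^2$. Also $L\le C\log N$ in (3). Therefore

$$\|\hat f\|_{\mathcal H}\le N^{C(M+\log N)}\max_j\|\hat{\mathbf y}_j\|.$$

The same operator bounds show that all terms in (1) are square-integrable. Given any inputs, the risk is at most $\exp(C(M+1)\log^2N)$. Condition (5) says that $n\lambda\eta^2\ge(M+1)\log^2N/c$. For small $c$, Lemma 1 makes the contribution of $\mathcal E^c$ at most $C/N\le C\lambda^{2\zeta}$. ∎

## Appendix B: Proofs of the Lower Bounds

We use two facts about random matrices.

**(F1)** There is an absolute constant $C_0\ge1$ with the following property. Let $Z\in\mathbb R^{r\times k}$ have i.i.d. rows $z$ with $\mathbb Ezz^T=I$ and $\mathbb P(|\langle v,z\rangle|\le s)\le2s$ for all unit $v$ and all $s>0$. If $r\ge C_0k$, then $\mathbb E\|(Z^TZ)^{-1}\|\le C_0/r$ (Mourtada 2022, Theorem 4 and Corollary 4). The small-ball condition holds for isotropic log-concave rows, since a log-concave density of variance one is bounded by one (Lovász and Vempala 2007, Lemma 5.5).

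**(F2)** If $X\in\mathbb R^{r\times k}$ has independent entries uniform on $[-\sqrt3,\sqrt3]$, then $\mathbb E\|X\|^4\le C(r+k)^2$. This follows by integrating the tail bound in Vershynin (2018, Theorem 4.4.5).

### B.1 The Hard Instance

Let $\Lambda\ge1$ be a parameter. Put $\bar m=C_1(M+1)m$, where $C_1\ge2\cdot4^{1/\gamma}C_0$ is a sufficiently large constant. Define

$$\delta_t=p\bar m\,(p\Lambda^{-\gamma/2})^{-q^{M-t}}\quad(0\le t\le M),\qquad\delta_{M+1}=\bar m,$$

$$d_t=\lceil\delta_t\rceil,\qquad\sigma_t=\tfrac13\big((M+2)d_t\big)^{-1/\gamma}.$$

Every $\delta_t$ is at least $\bar m$.

An input is $x=(x^0,\dots,x^{M+1})$, with *blocks* $x^t\in\mathbb R^{d_t}$. All coordinates are independent and uniform on $[-\sqrt3,\sqrt3]$. Set

$$K(x,x')=\sum_t\sigma_t\langle x^t,x'^t\rangle,\qquad y=\langle\theta,x^0\rangle+\xi,$$

where $\xi$ is an independent standard normal variable, $\theta\in\{\pm a\}^{d_0}$ and $d_0a^2=\sigma_0^{2\zeta}$.

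Elements of $\mathcal H$ have the form $f(x)=\sum_t\langle f^t,x^t\rangle$, and $\|f\|_\rho^2=\sum_t\|f^t\|^2$. The operator $\mathcal L$ acts on block $t$ as multiplication by $\sigma_t$.

The pair $(K,\rho)$ belongs to $\mathcal P$. First, $K(x,x)\le3\sum_td_t\sigma_t\le1$. Assumption 2 holds since $\|\theta\|=\sigma_0^\zeta$. This also gives $|f_\rho|\le1$, which implies Assumption 1. Assumption 3 follows from $\sum_td_t\sigma_t/(\sigma_t+\nu)\le\sum_td_t(\sigma_t/\nu)^\gamma\le\nu^{-\gamma}$. We record that

$$\|\theta\|^2\ge c\big((M+1)\delta_0\big)^{-2\zeta/\gamma},\qquad\delta_0=d\,\frac{\bar m}{m_M}\Lambda^{\gamma q^M/2}.\tag{9}$$

Condition on $\mathcal R$. All bounds below are uniform in it. By enlarging $V_j$ if necessary, assume that $\mathbf R_j$ has $m$ orthonormal rows. Let $X_{t,j}\in\mathbb R^{d_t\times n}$ hold block $t$ of the inputs of processor $j$, and put $Z_{t,j}=X_{t,j}\mathbf R_j^T$. These matrices are independent and have i.i.d. isotropic log-concave rows. For each $f\in V_j$ there is one vector $v\in\mathbb R^m$ such that

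$$f^t=\sigma_tZ_{t,j}v\quad\text{for all }t.\tag{10}$$

### B.2 The Certificate

A *path* is a sequence $J=(j_1,\dots,j_t)$ of distinct processors, of length $|J|=t\le M+1$. For $t\ge1$, put $Z=[Z_{t,j_1},\dots,Z_{t,j_t}]$, and let $Q_J$ be the last $m$ columns of $Z(Z^TZ)^{-1}$. Since $d_t\ge C_0tm$, (F1) applies, and

$$Z_{t,j_t}^TQ_J=I,\qquad Z_{t,j_s}^TQ_J=0\ \ (s<t),\qquad\mathbb E\|Q_J\|^2\le C_0/d_t.\tag{11}$$

Define $d_t\times d_0$ matrices recursively by

$$W_\emptyset=I,\qquad W_J=-Q_JZ_{t-1,j_t}^TW_{(j_1,\dots,j_{t-1})}.$$

The matrix $W_J$ depends only on the inputs of the processors in $J$, and $\mathbb E\|W_J\|^2<\infty$.

For $|J|\le M$, put $\vartheta_J=\theta$. For $|J|=M+1$, let $\vartheta_J\in\mathbb R^{d_0}$ be a bounded function of $\theta$, the labels and block $0$ of the inputs, to be chosen later. The certificate is the random function $\Psi$ with blocks

$$\Psi^t=\frac{\sigma_0}{\sigma_t}\sum_{|J|=t}W_J\vartheta_J.$$

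Since $\Psi^0=\theta$, we have $\langle\Psi,f_\rho\rangle_\rho=\|\theta\|^2$.

**Lemma 3 (Cancellation).** *For every $f\in V_j$,*

$$\langle\Psi,f\rangle_\rho=\frac{\sigma_0}{\sigma_M}\sum_{\substack{|J|=M\\ j\notin J}}\big\langle W_J(\theta-\vartheta_{(J,j)}),f^M\big\rangle+\frac{\sigma_0}{\sigma_{M+1}}\sum_{\substack{|J|=M+1\\ j\notin J}}\big\langle W_J\vartheta_J,f^{M+1}\big\rangle.\tag{12}$$

*Proof.* By (10), the left side equals $\sigma_0\sum_J\langle Z_{|J|,j}^TW_J\vartheta_J,v\rangle$. By (11), a path containing $j$ before its last position contributes zero. If $j\notin J$ and $|J|=t\le M$, then (11) gives

$$Z_{t+1,j}^TW_{(J,j)}=-Z_{t,j}^TW_J.$$

So $J$ and $(J,j)$ cancel when $t<M$, and leave the first sum when $t=M$. The remaining paths form the second sum. ∎

For $s\ge1$, a *flip* of block $s$ on processor $i$ replaces $X_{s,i}$ by $-X_{s,i}$. It preserves the joint law of $\theta$ and the data. It leaves the labels and every $\vartheta_J$ unchanged.

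**Lemma 4 (Signs).** *This flip negates $W_J$ if $i\in\{j_s,j_{s+1}\}$ and fixes $W_J$ otherwise. Indices beyond $|J|$ are ignored.*

*Proof.* Block $s$ enters $W_J$ only through $Q_{(j_1,\dots,j_s)}$ and $Z_{s,j_{s+1}}^T$. Negating some columns of $Z$ negates the same columns of $Z(Z^TZ)^{-1}$. So the first factor changes sign exactly when $i=j_s$. The second changes sign exactly when $i=j_{s+1}$. ∎

**Lemma 5 (Norm).** *Suppose $\mathbb E\|Z_{0,j_1}^T\vartheta_J\|^2\le\tau m\|\theta\|^2$ whenever $|J|=M+1$. Put $\kappa=4^{1/\gamma}C_0m/\bar m\le1/2$. Then*

$$\mathbb E\|\Psi\|_\rho^2\le(2+\tau\kappa p/\Lambda)\|\theta\|^2.$$

*Proof.* Let $J\ne J'$ have equal length, and let $s$ be the last position where they differ. Flip block $s$ on processor $j_s$. This negates $W_J$. It fixes $W_{J'}$, because $j_s\ne j'_s$ and, if position $s+1$ exists, $j'_{s+1}=j_{s+1}\ne j_s$. Hence $\mathbb E\langle W_J\vartheta_J,W_{J'}\vartheta_{J'}\rangle=0$.

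Now read the product $W_J\vartheta_J$ from right to left. Each factor $Q_{(j_1,\dots,j_s)}$ is independent of the vector it acts on. So is each factor $Z_{s-1,j_s}^T$ with $s\ge2$, and this factor multiplies the mean squared norm by $m$. By (11), for $|J|=t\ge1$,

$$\mathbb E\|W_J\vartheta_J\|^2\le\frac{\mathbb E\|Z_{0,j_1}^T\vartheta_J\|^2}m\prod_{s=1}^t\frac{C_0m}{d_s}.$$

For $t\le M$ the first fraction equals $\|\theta\|^2$. There are at most $p^t$ paths of length $t$. With $r_s=(C_0pm/d_s)(d_s/d_{s-1})^{2/\gamma}$, we obtain

$$\frac{\mathbb E\|\Psi\|_\rho^2}{\|\theta\|^2}\le1+\sum_{t=1}^Mr_1\cdots r_t+\tau\,r_1\cdots r_{M+1}.$$

The block sizes satisfy

$$(\delta_s/\delta_{s-1})^{2/\gamma}=\frac{\delta_s}{p\bar m}\quad(1\le s\le M),\qquad(\delta_{M+1}/\delta_M)^{2/\gamma}=\frac1\Lambda.$$

Since $\delta_s\le d_s\le2\delta_s$, it follows that $r_s\le\kappa$ for $s\le M$ and $r_{M+1}\le\kappa p/\Lambda$. ∎

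### B.3 Proof of Theorem 2

Take the constant in the hypothesis to be $C_1$, so that $\bar m\le m_M$. Define $\Lambda\ge1$ by

$$\Lambda^{\frac\gamma{2\zeta+\gamma}+\frac{\gamma q^M}2}=m_M/\bar m.$$

By (9), $\delta_0=d\Lambda^{-\gamma/(2\zeta+\gamma)}$. Consequently

$$d_0\le n,\qquad Na^2\le(d/d_0)^{(2\zeta+\gamma)/\gamma}\le\Lambda.\tag{13}$$

Draw $\theta$ uniformly from $\{\pm a\}^{d_0}$. For $|J|=M+1$, choose

$$\vartheta_J=\mathbb E[\theta\mid(D_i)_{i\in J}].$$

This depends only on labels and on block $0$, as required.

**Step 1: orthogonality.** Apply (12) to a term $f=f_{j,U}$ of (1). Every summand is integrable by the Cauchy–Schwarz inequality.

Suppose the path $J$ contains some $j_s\notin U$. Flipping block $s$ on processor $j_s$ fixes $f$ and negates the summand, so its mean is zero.

Otherwise $J\subseteq U\setminus\{j\}$. This forces $|J|=M$ and $U=J\cup\{j\}$. Both $W_J$ and $f$ are then functions of $(D_i)_{i\in U}$, and $\theta-\vartheta_{(J,j)}$ has mean zero given these data. So this summand also has mean zero. Summing over all terms,

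$$\mathbb E\langle\Psi,\hat f\rangle_\rho=0.\tag{14}$$

**Step 2: $M+1$ processors know little about $\theta$.** Fix $J$ of length $M+1$, and condition on $X=[X_{0,i}]_{i\in J}$. The labels of these processors are $X^T\theta+N(0,I)$.

Consider instead the observation $y'=\|X\|\theta+N(0,I_{d_0})$. The labels can be generated from it by adding independent Gaussian noise of covariance $I-X^TX/\|X\|^2$ to $X^Ty'/\|X\|$. Thus $\vartheta_J$ is a conditional expectation of $\mathbb E[\theta\mid y']$.

The coordinates of $\mathbb E[\theta\mid y']$ are $a\tanh(a\|X\|y'_k)$. They are independent and centered. With $s=a^2\|X\|^2$, each has variance at most $a^2\min\{1,s(1+s)\}\le2a^2s$. Jensen's inequality gives, for every vector $z$ determined by $X$,

$$\mathbb E[\langle z,\vartheta_J\rangle^2\mid X]\le2a^4\|X\|^2\|z\|^2.$$

Sum this over the columns of $Z_{0,j_1}$. Each entry of that matrix has fourth moment at most $3$, so $\mathbb E\|Z_{0,j_1}\|_F^4\le3(md_0)^2$. By Cauchy–Schwarz, (F2) and $d_0\le n$,

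$$\mathbb E\|Z_{0,j_1}^T\vartheta_J\|^2\le C_2(M+1)na^2\cdot m\|\theta\|^2,$$

where $C_2$ is an absolute constant.

**Step 3: conclusion.** Lemma 5 applies with $\tau=C_2(M+1)na^2$. By (13), $\tau\kappa p/\Lambda\le4^{1/\gamma}C_0C_2/C_1$, which is at most $1$ for large $C_1$. Hence $\mathbb E\|\Psi\|_\rho^2\le3\|\theta\|^2$. By (14),

$$\|\theta\|^4=\big(\mathbb E\langle\Psi,f_\rho-\hat f\rangle_\rho\big)^2\le3\|\theta\|^2\,\mathbb E\|\hat f-f_\rho\|_\rho^2.$$

After averaging over $\mathcal R$, some $\theta$ has risk at least $\|\theta\|^2/3$. By (9), this is at least

$$c(M+1)^{-2\zeta/\gamma}\Lambda^{\frac{2\zeta}{2\zeta+\gamma}}\lambda^{2\zeta}=c(M+1)^{-2\zeta/\gamma}(m_M/\bar m)^\beta\lambda^{2\zeta}.$$

The theorem follows from $\bar m=C_1(M+1)m$ and $\beta\le2\zeta/\gamma$. ∎

### B.4 Proof of Theorem 3

Fix $\theta=(a,\dots,a)$, take $\Lambda=p$, and put $\vartheta_J=\theta$ for every path. Lemma 5 with $\tau=1$ gives $\mathbb E\|\Psi\|_\rho^2\le3\|\theta\|^2$. The first sum in (12) vanishes.

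Draw $\varepsilon$ uniformly from $\{\pm1\}^p$, and multiply every odd-numbered block on processor $i$ by $\varepsilon_i$. This preserves the law of the data. Evaluate $\hat f$ and $\Psi$ on the modified data, and write $\mathbb E_\varepsilon$ for the average over $\varepsilon$ alone.

Exactly one of $s-1$ and $s$ is odd. So by Lemma 4, $W_J$ is odd in $\varepsilon_{j_s}$ for every $s\le|J|$. For a term $f_{j,U}$, each path in the second sum of (12) contains a processor outside $U$. Hence $\mathbb E_\varepsilon\langle\Psi,\hat f\rangle_\rho=0$.

Put $F=\hat f-f_\rho$. By Cauchy–Schwarz,

$$\mathbb E_\varepsilon\|F\|_\rho^2\ge\|\theta\|^4\big/\,\mathbb E_\varepsilon\|\Psi\|_\rho^2.$$

By Markov's inequality, the right side is at least $\|\theta\|^2/6$ with probability at least $1/2$ over the original data.

By (1), each coordinate of $F$ is a polynomial in $\varepsilon$ of degree at most $M+1$. Bonami's inequality states that $\mathbb EP^4\le9^k(\mathbb EP^2)^2$ for a polynomial $P$ of degree $k$ in independent uniform signs (O'Donnell 2014, Chapter 9). Applying it to each coordinate and using Minkowski's inequality gives

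$$\mathbb E_\varepsilon\|F\|_\rho^4\le9^{M+1}\big(\mathbb E_\varepsilon\|F\|_\rho^2\big)^2.$$

By the Paley–Zygmund inequality, $\|F\|_\rho^2\ge\|\theta\|^2/12$ with overall probability at least $\frac18\,9^{-(M+1)}$. Finally, $\Lambda=p$ gives $\delta_0=d\bar m/m_{M+1}$, and (9) completes the proof. ∎

### B.5 Proof of Proposition 1

Use only block $0$, with

$$d_0=\big\lceil(Nb)^{\gamma/(2\zeta+2\gamma)}\big\rceil\le n,\qquad\sigma_0=\tfrac13d_0^{-1/\gamma},\qquad d_0a^2=c_1\sigma_0^{2\zeta},$$

where $c_1\le1$. As in Section B.1, these pairs belong to $\mathcal P$.

Let $P_j$ be the orthogonal projection onto the row space of $F_j$. The estimator is a function of $\mathcal R$, the inputs and the vectors $P_j\hat{\mathbf y}_j$. Changing the sign of $\theta_k$ changes their joint law by the Kullback–Leibler divergence

$$\mathrm{KL}_k=2a^2\sum_j\mathbb E\|P_jX_{0,j}^T\mathbf e_k\|^2,$$

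where $\mathbf e_k$ is the $k$-th coordinate vector. Since $P_j$ has rank at most $b$, (F2) gives

$$\frac1{d_0}\sum_k\mathrm{KL}_k\le\frac{2a^2pb\,\mathbb E\|X_{0,1}\|^2}{d_0}\le\frac{Ca^2Nb}{d_0}\le Cc_1.$$

Choose $c_1$ so that this is at most $1/2$. Under the uniform prior, Pinsker's inequality shows that the sign of $\theta_k$ is estimated wrongly with probability at least $\frac12(1-\sqrt{\mathrm{KL}_k/2})$. Each wrong sign costs at least $a^2$. By concavity of the square root, the Bayes risk is at least

$$d_0a^2/4\ge c(Nb)^{-\zeta/(\zeta+\gamma)}=c\,(d/b)^{\zeta/(\zeta+\gamma)}\lambda^{2\zeta}.\qquad∎$$
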